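\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[noend,linesnumbered]{algorithm2e}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCu}{\ensuremath{\mathcal{ALC}^u}}
\newcommand{\PTime}{\ensuremath{\mathsf{P}}}
\newcommand{\PSpace}{\ensuremath{\mathsf{PSpace}}}
\newcommand{\ExpTime}{\ensuremath{\mathsf{ExpTime}}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Imc}{\mathcal I}
\newcommand{\Jmc}{\mathcal J}
\newcommand{\Bmc}{\mathcal B}
\newcommand{\Mmc}{\mathcal M}
\newcommand{\Omc}{\mathcal O}
\newcommand{\Kmc}{\mathcal K}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\tp}{\mathsf{tp}}

\begin{document}

\title{What Bounded Fitting with Shared Subconcepts Can Learn in the Description Logic \ALC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{What Bounded Fitting Can Learn}
\institute{}
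\maketitle

\begin{abstract}
Bounded fitting learns from labeled examples by returning a fitting concept of minimal size. Its known generalization guarantee assumes that the labels come from a small concept. We determine exactly which queries it learns from samples of size polynomial in the size of an example, when repeated subconcepts are counted once. For \ALC{} in the closed world, these are the bisimulation-invariant queries in $\PTime/\poly$. In the open world, with helper symbols allowed, they are the queries in $\PSpace/\poly$ that are closed under rooted homomorphisms. Adding the universal role gives the homomorphism-closed queries in $\ExpTime/\poly$. With the same conventions, we show that in the open world \ALC{} is properly PAC learnable in polynomial time under every fixed ontology, although the learned concepts may be expensive to evaluate. If the ontology is part of the input, this holds if and only if $\PSpace=\ExpTime$. With the universal role, it holds unconditionally.
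\end{abstract}

\section{Introduction}

Concept learning asks for a description logic (DL) concept that accounts for a given division of individuals into positive and negative ones. Each individual comes with the data $\Imc$ that describes it, forming an \emph{example} $(\Imc,a)$. A concept \emph{fits} positive examples $P$ and negative examples $N$ if its answers include all of $P$ and nothing from $N$. Such a concept can serve as a query, as a classifier, or as a candidate definition in an ontology. In each case it will be applied to new data, so it has to generalize.

\emph{Bounded fitting}, shown in Algorithm~\ref{alg:bf}, tries concept sizes in increasing order. Ten Cate et al.~\cite{CFJL23} studied it for $\mathcal{EL}$. Funk, Jung, and Voellmer developed it for \ALC~\cite{FJV25} and later for more expressive DLs~\cite{FJV26}. If the labels come from a small concept, then it is probably approximately correct (PAC) after few examples~\cite{Valiant,Occam}.

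This leaves two questions. First, real labels need not come from a concept. They may depend on reachability, on a cyclic join, or on an ontology that the learner has never seen. For which labelings does bounded fitting still generalize? Second, Funk et al.~\cite{FJV25} treat the data as complete, and show that PAC learning \ALC{} in polynomial time would then break RSA. They propose the open world with ontologies as the next setting to study. What can be learned there, and how fast?

\begin{algorithm}[t]
\caption{Bounded fitting. $\Sigma_k$ is $\Sigma$ with $k$ helper symbols of each sort.}\label{alg:bf}
\KwIn{Signature $\Sigma$, positive examples $P$, negative examples $N$}
\For{$k:=1,2,\ldots$}{
  \If{some concept over $\Sigma_k$ of size at most $k$ fits $P,N$}{\Return the first such concept}}
\end{algorithm}

We answer both questions under two conventions. Concepts are represented with \emph{shared subconcepts}, as in an acyclic terminology, whereas~\cite{FJV25} counts the nodes of the syntax tree. Concepts may also use \emph{helper symbols} that do not occur in the data, as in projective separability~\cite{JLPW22}. Example~\ref{ex:sharing} and Proposition~\ref{prop:helpers} show why these conventions are needed. Our results on \ALCu, the extension of \ALC{} with the universal role, hold for syntax trees as well.

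We make three contributions. First, we characterize the queries that bounded fitting learns from polynomially many examples (Theorem~\ref{thm:main}). As in~\cite{FJV25}, the sample size may depend on the size of the examples. In each row of Table~\ref{tab:settings}, the learnable queries are exactly those that are closed under the relation $\preceq$ and belong to $\Kmc/\poly$. For instance, in the closed world bounded fitting for \ALC{} learns all CTL and PDL queries. In the open world, bounded fitting for \ALCu{} learns all unary Datalog queries. The algorithm does not need to know the target language.

\begin{table}[t]
\caption{The three settings, all without an ontology.}\label{tab:settings}
\centering
\begin{tabular}{c@{\quad}l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Setting & Concepts & Semantics & Relation $\preceq$ & Class $\Kmc$\\\midrule
(C) & \ALC & closed world & bisimilarity & \PTime\\
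(O) & \ALC & open world & rooted homomorphism & \PSpace\\
(U) & \ALCu & open world & homomorphism & \ExpTime\\\bottomrule
\end{tabular}
\end{table}

The core of the proof is a translation of algorithms into concepts of polynomial size. Earlier capturing results use much stronger formalisms. Otto~\cite{Otto} captures bisimulation-invariant polynomial time by a higher-dimensional $\mu$-calculus, and Bourgaux et al.~\cite{BCKRT21} capture the decidable homomorphism-closed queries by existential rules. Closest to our closed-world construction is the work of Rosenbluth and Grohe~\cite{RG25} on recurrent graph neural networks. We follow their plan of collecting the type of a node and rebuilding a graph from it. Where their networks add numbers, we have only existential restrictions, and we use superimposed codes~\cite{KS64} to transmit the types.

Then, we show that in the open world \ALC{} is \emph{efficiently} PAC learnable under every fixed ontology, and that \ALCu{} is so even when the ontology is part of the input (Theorem~\ref{thm:efficient}). This contrasts with the negative results for \ALC{} in the closed world~\cite{FJV25} and for $\mathcal{EL}$ and conjunctive queries~\cite{CFJL24}. In polynomial time, our algorithm writes down a concept that has the same answers as the output of bounded fitting. The search is thereby moved into query answering, so we do not obtain a fast classifier. It is folklore that a learner may defer its work in this way if hypotheses are arbitrary programs, cf.~\cite{KV-book}. What is new is that \ALC{} concepts themselves can do so, which makes the learner proper.

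Finally, we show where this stops. If the ontology is part of the input, then \ALC{} is efficiently PAC learnable if and only if $\PSpace=\ExpTime$. The lower bound applies to every learning algorithm, although its hypotheses are evaluated with the full power of ontology reasoning.

\section{Preliminaries}\label{sec:prelims}

We use the standard syntax and semantics of \ALC~\cite{textbook}. Concepts are built from $\top$, $\bot$, and concept names using $\neg,\sqcap,\sqcup,\exists r,\forall r$, with $r$ a role name. We use $\to$ and $\leftrightarrow$ as abbreviations. In \ALCu, $r$ may also be the \emph{universal role} $u$, interpreted as $u^\Imc=\Delta^\Imc\times\Delta^\Imc$. An \emph{ontology} is a finite set of inclusions $C\sqsubseteq D$, and a \emph{signature} is a non-empty finite set of concept and role names.

Concepts are stored as directed acyclic graphs (DAGs). The \emph{size} of a concept is its number of distinct subconcepts, and its \emph{tree size} is the number of nodes of its syntax tree. For a signature $\Sigma$, let
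\[\Box^0_\Sigma C=C,\qquad \Box^{i+1}_\Sigma C=C\sqcap\mathop{\sqcap}_{r\in\Sigma}\forall r.\Box^i_\Sigma C.\]
Thus $\Box^i_\Sigma C$ says that $C$ holds everywhere within $i$ steps. Its size exceeds that of $C$ by $O(i|\Sigma|)$. For concept names $Y_1,\dots,Y_p$ and $y\in\{0,1\}^p$, we write $Y^y$ for the conjunction of all $Y_j$ with $y_j=1$ and all $\neg Y_j$ with $y_j=0$.

An \emph{example} over $\Sigma$ is a pair $e=(\Imc,a)$ with $a\in\Delta^\Imc$, where $\Delta^\Imc=\{1,\dots,n'\}$ for some $n'$ and all symbols outside $\Sigma$ are empty in $\Imc$. It is an \emph{$n$-example} if $n'\le n$. We encode $n$-examples by strings of a fixed length polynomial in $n$ and $|\Sigma|$. A \emph{query} is a set of examples over $\Sigma$. The \emph{answers} of a concept $C$ in the \emph{closed world}, and in the \emph{open world} under an ontology $\Omc$ over $\Sigma$, are
\begin{align*}
\cl(C)&=\{(\Imc,a)\mid a\in C^\Imc\},\\
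\op_\Omc(C)&=\{(\Imc,a)\mid h(a)\in C^\Jmc\text{ for all }\Jmc\models\Omc\text{ and homomorphisms }h\colon\Imc\to\Jmc\}.
\end{align*}
The latter are the usual certain answers when $\Imc$ is read as an ABox. We write $\op(C)$ if $\Omc$ is empty.

The relation $(\Imc,a)\preceq(\Jmc,b)$ depends on the setting from Table~\ref{tab:settings}. In~(C), it means that the two examples are bisimilar. In~(U), it means that some homomorphism $\Imc\to\Jmc$ maps $a$ to $b$. In~(O), the homomorphism is \emph{rooted}: it need only be defined on the part of $\Imc$ that is reachable from $a$ along directed paths. A query $Q$ is \emph{closed under $\preceq$} if $e\in Q$ and $e\preceq e'$ imply $e'\in Q$.

For a language $L$ and a string $z$, let $L_{z,n}$ be the set of $n$-examples $e$ with $(z,e)\in L$. A query $Q$ is in $\Kmc/\poly$ if there are $L\in\Kmc$ and strings $z_n$ of length polynomial in $n$ such that $L_{z_n,n}$ is the set of $n$-examples in $Q$, for all $n$.

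\begin{lemma}\label{lem:basic}
In each setting, the answers of a concept are closed under $\preceq$, and deciding whether a given example is an answer of a given concept is in $\Kmc$. The \ExpTime{} bound also holds if an \ALCu{} ontology is part of the input.
\end{lemma}

\begin{proof}
Setting~(C) is standard, and closure in~(U) follows by composing homomorphisms. For closure in~(O), let $g$ witness $(\Imc,a)\preceq(\Imc',a')$ and let $h\colon\Imc'\to\Jmc$ satisfy $h(a')\notin C^\Jmc$. Add to $\Jmc$ an element $\omega$ that satisfies all concept names and has all edges to all elements, including itself. This does not affect $C$ at the old elements. Extending $h\circ g$ by sending the unreachable elements to $\omega$ shows $(\Imc,a)\notin\op(C)$.

We have $(\Imc,a)\notin\op_\Omc(C)$ iff the ABox $\Imc\cup\{\neg C(a)\}$ is consistent with $\Omc$. Without an ontology, consistency of \ALC{} ABoxes is in \PSpace, also with shared subconcepts. With an ontology it is in \ExpTime~\cite{textbook,Lutz99}. The universal role is handled by trying all truth values for the subconcepts $\exists u.D$ and $\forall u.D$.\qed
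\end{proof}

Let $\Sigma_k$ extend $\Sigma$ by the first $k$ concept names and the first $k$ role names outside $\Sigma$. Renaming symbols outside $\Sigma$ does not change answers, so Algorithm~\ref{alg:bf} returns a fitting concept of minimal size if there is one.

We describe concepts by bit strings. Fix a signature $\Gamma$, a number $k$, and fresh concept names $Z_1,\dots,Z_k$. An \emph{instruction for line $i\le k$} is one of
\[\top,\quad\bot,\quad A,\quad\neg Z_j,\quad Z_j\sqcap Z_l,\quad Z_j\sqcup Z_l,\quad\exists r.Z_j,\quad\forall r.Z_j,\]
where $j,l<i$ and $A,r\in\Gamma$. For \ALCu{} we also allow $r=u$. A \emph{$(\Gamma,k)$-code} $y$ has one bit $y_{i,\iota}$ for each line $i$ and instruction $\iota$, and selects exactly one instruction per line. Let $C^y_i$ be the instruction selected in line $i$ with each $Z_j$ replaced by $C^y_j$, and let $C^y=C^y_k$. The concepts $C^y$ are exactly the concepts over $\Gamma$ of size at most $k$. In Algorithm~\ref{alg:bf}, ``first'' refers to the lexicographic order of codes.

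A \emph{sample} for a query $Q$ is a list of examples drawn independently from a distribution $\mathbb P$ and split into $P,N$ according to $Q$. The \emph{error} of a concept is the probability of the examples on which its answers differ from $Q$.

\begin{lemma}[Occam bound~\cite{Occam}]\label{lem:occam}
Under either semantics and any ontology over $\Sigma$, suppose that some concept of size $k$ has error $0$. Then
$O\big((k\log(|\Sigma|+k)+\log\frac1\delta)/\varepsilon\big)$
examples suffice for bounded fitting to return, with probability at least $1-\delta$, a concept of error at most $\varepsilon$.
\end{lemma}

\begin{proof}
The output fits the sample and has one of $2^{O(k\log(|\Sigma|+k))}$ many $(\Sigma_k,k)$-codes. A concept of error above $\varepsilon$ fits $m$ random examples with probability at most $(1-\varepsilon)^m$. Apply the union bound.\qed
\end{proof}

\section{Definability by Small Concepts}\label{sec:definability}

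We show that, on examples of bounded size, closure under $\preceq$ is the only obstacle to translating an algorithm from $\Kmc$ into a small concept.

\begin{theorem}\label{thm:define}
In each setting and for every $L\in\Kmc$, there is a polynomial-time algorithm that, given $\Sigma$, a string $z$, and $n$ in unary, computes a concept $C$ with the following property. If $L_{z,n}$ is closed under $\preceq$ among the $n$-examples, then the $n$-examples that are answers of $C$ are exactly those in $L_{z,n}$. In setting~(U), $C$ has polynomial tree size.
\end{theorem}

\subsection{The Closed World}

A tuple of concepts $(D_1,\dots,D_q)$ \emph{stores} at $d\in\Delta^\Imc$ the string whose $j$-th bit is $1$ iff $d\in D_j^\Imc$. We can operate on stored strings in two ways:
\begin{enumerate}[label=(\alph*)]
\item We can apply a polynomial-time function. To do so, we construct its Boolean circuit and introduce one subconcept per gate.
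\item We can pass to $(\exists r.D_1,\dots,\exists r.D_q)$. This tuple stores at $d$ the bitwise disjunction of the strings stored at the $r$-successors of $d$.
\end{enumerate}
The next lemma lets us undo the disjunction in~(b). It applies the code of Kautz and Singleton~\cite{KS64} to every prefix of a string, so that decoding is efficient.

\begin{lemma}\label{lem:code}
Given $n,\ell\ge1$ in unary, there are $q$ polynomial in $n,\ell$ and polynomial-time functions $\mathsf{enc}\colon\{0,1\}^\ell\to\{0,1\}^q$ and $\mathsf{dec}$ such that
$\mathsf{dec}\big(\bigvee_{w\in U}\mathsf{enc}(w)\big)=U$ for all $U\subseteq\{0,1\}^\ell$ with $|U|\le n$.
\end{lemma}

\begin{proof}
Take a prime $\pi$ with $n\ell<\pi\le2n\ell$. For $v\in\{0,1\}^j$, let $f_v(x)=\sum_{i=1}^jv_ix^{i-1}$ over $\mathbb F_\pi$. Let $\mathsf{enc}(w)$ be the characteristic vector of
\[\{(j,x,f_{w_1\cdots w_j}(x))\mid 1\le j\le\ell,\ x\in\mathbb F_\pi\}.\]
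Let $T$ be the union of these sets over $w\in U$. We claim that $v\in\{0,1\}^j$ is a prefix of a member of $U$ iff $(j,x,f_v(x))\in T$ for all $x$. One direction is clear. If $v$ is not such a prefix, then $f_v$ agrees with each $f_{w_1\cdots w_j}$, $w\in U$, in fewer than $\ell$ points. As $n\ell<\pi$, some $x$ fails the test.

The function $\mathsf{dec}$ computes the prefixes of length $1,2,\dots,\ell$ in turn, by testing both extensions of every prefix found so far. It aborts if more than $n$ survive, which does not happen when $|U|\le n$.\qed
\end{proof}

\begin{proposition}\label{prop:copy}
Given $\Sigma$ and $n$ in unary, one can compute in polynomial time a tuple of \ALC{} concepts that, in every $n$-example $(\Imc,a)$, stores at $a$ the encoding of an $n$-example bisimilar to $(\Imc,a)$.
\end{proposition}

\begin{proof}
Let $\tp_0(d)$ be the set of concept names true at $d$, and let
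\[\tp_{i+1}(d)=\big(\tp_0(d),(S_r)_{r\in\Sigma}\big),\qquad S_r=\{\tp_i(d')\mid(d,d')\in r^\Imc\}.\]
We describe $\tp_i(d)$ by a DAG with layers $0,\dots,i$ that has one node in layer $j$ for each type $\tp_j(d')$ nested in $\tp_i(d)$. Each layer has at most $n$ nodes. Hence, for $i\le2n$, descriptions can be written as strings of one polynomial length $\ell$. A type may have several descriptions.

By induction on $i\le2n$, we build a tuple that stores at every $d$ a description of $\tp_i(d)$. For $i=0$, apply~(a) to the concept names. For the step, apply $\mathsf{enc}$, then~(b) for each $r\in\Sigma$, and then $\mathsf{dec}$. Since $d$ has at most $n$ successors, it now stores, for each $r$, the set of descriptions held by its $r$-successors. We put these DAGs side by side, merge nodes of equal type from layer $0$ upwards, and add a root. This is a polynomial-time function, and it yields a description of $\tp_{i+1}(d)$. Each step adds polynomially many subconcepts.

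It remains to compute a bisimilar example from $\tp_{2n}(a)$ in polynomial time, and to apply~(a) once more. The type $\tp_{i+1}(d)$ determines $\tp_i(d)$, whose description is obtained by cutting off the lowest layer and merging equal nodes. So the partitions of $\Delta^\Imc$ by $\tp_0,\tp_1,\dots$ get finer, and they are stable as soon as two consecutive ones coincide. Hence two elements have the same $\tp_n$ iff they are bisimilar.

Every node of the DAG for $\tp_{2n}(a)$ is a type of an element reachable from $a$. Conversely, every reachable element has distance less than $n$ from $a$, and so contributes a node to a layer above $n$. By truncation, we obtain the set of all $\tp_{n+1}(d)$ with $d$ reachable. Take the types $\tp_n(d)$ as elements, and read their concept names and outgoing edges off $\tp_{n+1}(d)$. With $\tp_n(a)$ distinguished, this is the bisimulation quotient of the reachable part of $(\Imc,a)$. It has at most $n$ elements.\qed
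\end{proof}

Theorem~\ref{thm:define} for setting~(C) follows by applying the test ``$(z,e)\in L$'' to the stored example $e$.

\subsection{The Open World}

In the open world, a model may add facts to the data, so a concept cannot read off the data as above. On the other hand, a model may interpret helper symbols freely, and they can hold a computation. The next lemma restates the classical hardness proofs for modal logics~\cite{Ladner,FL79}. The appendix gives the constructions.

\begin{lemma}\label{lem:gadget}
Let $L\in\PSpace$ (resp., $L\in\ExpTime$). Given a string $z$ and concept names $Y_1,\dots,Y_p$, one can compute in polynomial time an \ALC{} (resp., \ALCu) concept $F$ of polynomial tree size such that, for all $y\in\{0,1\}^p$,
\[F\sqcap Y^y\text{ is satisfiable}\quad\text{iff}\quad(z,y)\in L.\]
The $Y_j$ occur in $F$ only outside of quantifiers, and all other symbols of $F$ are fresh. In the \ExpTime{} case, $F=F_0\sqcap\forall u.K$, where $F_0$ is quantifier-free and $K$ is an \ALC{} concept with a single role name $t$.
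\end{lemma}

Our main tool replaces a conjunction of exponentially many concepts by a single small concept. The conjuncts need not be computed. It suffices that they can be recognized.

\begin{proposition}\label{prop:compress}
Let $L\in\PSpace$ (resp., $L\in\ExpTime$). Given $\Gamma$, $z$, and $k$ in unary, one can compute in polynomial time an \ALC{} concept $H$ (resp., an \ALCu{} concept $H$ of polynomial tree size) such that, for all ontologies $\Omc$ over $\Gamma$ and on all examples over $\Gamma$,
\[\op_\Omc(H)=\bigcap\{\op_\Omc(C^y)\mid y\text{ is a $(\Gamma,k)$-code with }(z,y)\in L\}.\]
\end{proposition}

\begin{proof}
By adding $\Gamma$ and $k$ to $z$, we may assume that $(z,y)\in L$ holds only for $(\Gamma,k)$-codes $y$. Take a fresh concept name $Y_{i,\iota}$ for each bit of a code, and let $F$ be the concept from Lemma~\ref{lem:gadget} for these names. We call the other symbols of $F$ \emph{private}. Set
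\begin{align*}
G&=\mathop{\sqcap}_{i,\iota}\Big(Y_{i,\iota}\to\big((Z_i\leftrightarrow\iota)\sqcap\mathop{\sqcap}_{r\in\Gamma}\forall r.Y_{i,\iota}\big)\Big),\\
H&=\neg\big(F\sqcap\Box^k_\Gamma G\sqcap\neg Z_k\big).
\end{align*}
For \ALCu, we let $r$ in $G$ also range over $u$, and replace $\Box^k_\Gamma G$ by $\forall u.G$. The concept $G$ mirrors the evaluation clauses in the SAT encoding of~\cite{FJV25}.

Suppose that $(\Imc,a)\notin\op_\Omc(H)$, as witnessed by $h\colon\Imc\to\Jmc$. Let $y$ be the string of truth values of the $Y_{i,\iota}$ at $h(a)$. As $h(a)$ satisfies $F\sqcap Y^y$, the string $y$ is a code with $(z,y)\in L$. If $y$ selects $\iota$ in line $i$, then $G$ propagates $Y_{i,\iota}$, so $Z_i\leftrightarrow\iota$ holds within $k$ steps of $h(a)$. By induction on $i$, the concepts $Z_i$ and $C^y_i$ agree within $k-i$ steps of $h(a)$. For \ALCu, they agree everywhere. Thus $h(a)\notin(C^y)^\Jmc$, and $(\Imc,a)\notin\op_\Omc(C^y)$.

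Conversely, let $(z,y)\in L$ and let $h\colon\Imc\to\Jmc$ witness $(\Imc,a)\notin\op_\Omc(C^y)$. Choose $\Mmc$ and $c\in(F\sqcap Y^y)^\Mmc$. Define $\Jmc'$ with domain $\Delta^\Jmc\times\Delta^\Mmc$ as follows:
\begin{itemize}
\item on the symbols in $\Gamma$, it is the disjoint union of the copies $\Delta^\Jmc\times\{c'\}$ of $\Jmc$;
\item on the private symbols, it is the disjoint union of the copies $\{d\}\times\Delta^\Mmc$ of $\Mmc$;
\item $Y_{i,\iota}$ holds everywhere if $y_{i,\iota}=1$, and nowhere otherwise;
\item $Z_i^{\Jmc'}=(C^y_i)^\Jmc\times\Delta^\Mmc$.
\end{itemize}
By structural induction, an \ALCu{} concept $D$ has extension $D^\Jmc\times\Delta^\Mmc$ if it is over $\Gamma$, and $\Delta^\Jmc\times D^\Mmc$ if it is over the private symbols. Hence $\Jmc'$ is a model of $\Omc$, $G$ holds everywhere, and $(h(a),c)$ satisfies $F\sqcap\neg Z_k$. The homomorphism $b\mapsto(h(b),c)$ shows $(\Imc,a)\notin\op_\Omc(H)$.\qed
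\end{proof}

To finish the proof of Theorem~\ref{thm:define}, we use the well-known encoding of homomorphism problems by concepts, cf.~\cite{BCLW14}.

\begin{proof}[of Theorem~\ref{thm:define} for (O) and (U)]
Take fresh concept names $X_1,\dots,X_n$. For an $n$-example $e=(\Bmc,b)$, let $W_e$ state that exactly one $X_i$ with $i\in\Delta^\Bmc$ holds, and that for each $i\in\Delta^\Bmc$,
\[X_i\to\Big(\mathop{\sqcap}_{A\in\Sigma,\,i\notin A^\Bmc}\neg A\ \sqcap\ \mathop{\sqcap}_{r\in\Sigma}\forall r.\bigsqcup_{(i,j)\in r^\Bmc}X_j\Big).\]
Let $C_e=\neg(X_b\sqcap\Box^n_\Sigma W_e)$ in setting~(O), and $C_e=\neg(X_b\sqcap\forall u.W_e)$ in setting~(U). These concepts have two properties.
\begin{enumerate}
\item $e\notin\op(C_e)$. Indeed, we can extend $\Bmc$ by interpreting $X_i$ as $\{i\}$.
\item If an $n$-example $(\Imc,a)$ is not in $\op(C_e)$, then $(\Imc,a)\preceq e$. Indeed, let $h\colon\Imc\to\Jmc$ be a witness. Then $h(d)\in W_e^\Jmc$ for all $d$ reachable from $a$, and in~(U) for all $d$. Sending $d$ to the unique $i\in\Delta^\Bmc$ with $h(d)\in X_i^\Jmc$ gives the required homomorphism.
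\end{enumerate}
Suppose that $L_{z,n}$ is closed under $\preceq$ among the $n$-examples. By the two properties, an $n$-example is in $L_{z,n}$ iff it is in $\op(C_e)$ for all $n$-examples $e\notin L_{z,n}$.

Let $k$ be a polynomial bound on the size of the $C_e$, and let $\Gamma=\Sigma\cup\{X_1,\dots,X_n\}$. Given $\Sigma,z,n$ and a code $y$, we can decide in $\Kmc$ whether $C^y=C_e$ for some $n$-example $e\notin L_{z,n}$, by enumerating all $e$. Proposition~\ref{prop:compress} yields the concept $C$.\qed
\end{proof}

\section{Generalization}\label{sec:generalization}

We now determine which queries bounded fitting learns.

\begin{definition}
An algorithm \emph{learns a query $Q$ sample-efficiently} if there is a polynomial $m$ such that the following holds for all $n$, all $\varepsilon,\delta\in(0,1)$, and all distributions on $n$-examples. Given a sample for $Q$ of at least $m(n,\frac1\varepsilon,\frac1\delta)$ examples, it returns with probability at least $1-\delta$ a concept of error at most $\varepsilon$.
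\end{definition}

\begin{theorem}\label{thm:main}
In each of the settings (C), (O), and (U), with shared subconcepts and helper symbols, the following are equivalent for every query $Q$:
\begin{enumerate}[label=(\roman*)]
\item bounded fitting learns $Q$ sample-efficiently;
\item $Q$ is closed under $\preceq$ and belongs to $\Kmc/\poly$;
\item there are concepts $C_n$ of size polynomial in $n$ whose answers agree with $Q$ on all $n$-examples.
\end{enumerate}
In setting~(U), this remains true if size is replaced by tree size throughout.
\end{theorem}

The step from (i) to (ii) follows Schapire's observation that efficiently learnable classes have small circuits~\cite{Schapire}. We use the standard minimax form of boosting, cf.~\cite{Freund}, which we need again in Section~\ref{sec:efficient}.

\begin{lemma}\label{lem:minimax}
Let $U_0,U_1\subseteq\{0,1\}^\ell$ be disjoint and non-empty, and let $\mathcal G$ be a set of functions $U_0\cup U_1\to\{0,1\}$. Suppose that, for all distributions $\mu_0$ on $U_0$ and $\mu_1$ on $U_1$, some $g\in\mathcal G$ satisfies $\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g\ge\frac13$. Then there are $g_1,\dots,g_T\in\mathcal G$ with $T=O(\ell)$ and an integer $\theta$ such that $\sum_ig_i(x)\ge\theta$ for all $x\in U_1$ and for no $x\in U_0$.
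\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which one player picks $g\in\mathcal G$, the other picks $(x_0,x_1)\in U_0\times U_1$, and the first receives $g(x_1)-g(x_0)$. The expected payoff against a mixed strategy of the second player depends only on its two marginals. By the minimax theorem, there is thus a distribution on $\mathcal G$ for which $f(x)=\Pr_g[g(x)=1]$ satisfies $\min_{U_1}f\ge\max_{U_0}f+\frac13$. By Hoeffding's inequality and the union bound, the average of some $O(\ell)$ functions from $\mathcal G$ differs from $f$ by less than $\frac16$ everywhere. This average is larger on all of $U_1$ than anywhere on $U_0$.\qed
\end{proof}

\begin{lemma}\label{lem:smallfit}
In each setting, if there are no $e\in P$ and $e'\in N$ with $e\preceq e'$, then $P,N$ has a fitting concept of size polynomial in the size of $\Sigma,P,N$. In setting~(U), it has polynomial tree size.
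\end{lemma}

\begin{proof}
The language $L=\{(P,e')\mid e\preceq e'\text{ for some }e\in P\}$ is in $\Kmc$. Let $n$ bound the number of elements of the given examples. Then $L_{P,n}$ is closed under $\preceq$ among the $n$-examples, contains $P$, and avoids $N$. Apply Theorem~\ref{thm:define}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Implication (ii)$\Rightarrow$(iii) is Theorem~\ref{thm:define}, with the advice string as $z$. Implication (iii)$\Rightarrow$(i) is Lemma~\ref{lem:occam}.

For (i)$\Rightarrow$(ii), fix $\varepsilon=\delta=\frac14$. Suppose that $e\preceq e'$ with $e\in Q$ and $e'\notin Q$. By Lemma~\ref{lem:basic}, every concept has error at least $\frac12$ under the uniform distribution on $\{e,e'\}$. This contradicts~(i), so $Q$ is closed under $\preceq$.

Consequently, Lemma~\ref{lem:smallfit} applies to every sample for $Q$. As bounded fitting minimizes size, there is a polynomial $s$ such that its output on $m(n,4,4)$ many $n$-examples has size at most $s(n)$. Let $U_1$ be the set of $n$-examples in $Q$, and $U_0$ the set of the remaining ones. We may assume that both are non-empty. Let $\mu_0,\mu_1$ be distributions on them. By~(i), some concept of size at most $s(n)$ has error at most $\frac14$ under $\frac12(\mu_0+\mu_1)$. The characteristic function $g$ of its answers satisfies $\mathbb E_{\mu_1}g-\mathbb E_{\mu_0}g\ge\frac12$. Lemma~\ref{lem:minimax} provides polynomially many such concepts and a threshold that together decide $Q$ on $n$-examples. We take them as advice and evaluate them by Lemma~\ref{lem:basic}.

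For tree size in~(U), Theorem~\ref{thm:define} and Lemma~\ref{lem:smallfit} give the required bounds. The proof of Lemma~\ref{lem:occam} applies since size never exceeds tree size.\qed
\end{proof}

Taking the text of a query as $z$ in Theorem~\ref{thm:define} gives one sample bound for a whole query language.

\begin{corollary}
Fix a setting and a query language whose queries are closed under $\preceq$ and whose evaluation problem is in $\Kmc$ in combined complexity. Bounded fitting learns every query $q$ of the language from a number of $n$-examples that is polynomial in $|q|$, $|\Sigma|$, $n$, $\frac1\varepsilon$, and $\log\frac1\delta$.
\end{corollary}

In~(C), this covers CTL, PDL, and the alternation-free $\mu$-calculus. In~(O), it covers unions of unary conjunctive queries, cyclic or not, in which all variables are reachable from the answer variable. In~(U), it covers unary Datalog queries without constants, and the queries $\op_\Omc(C)$ for an ontology $\Omc$ unknown to the learner.

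Without sharing, Theorem~\ref{thm:main} fails in (C) and~(O).

\begin{example}\label{ex:sharing}
Let $\Sigma=\{r,s,A\}$, and let $Q$ ask whether an instance of $A$ is reachable. Draw a path labeled by a uniformly random word $w\in\{r,s\}^d$, and put its last element into $A$ with probability $\frac12$. A sample of $m$ such paths is fitted by a disjunction of concepts $\exists w_1\cdots\exists w_d.A$, of tree size $O(md)$. So a fitting \ALC{} concept of minimal tree size has $O(md)$ occurrences of $A$. The quantifiers above each occurrence spell one word. If $w$ is not among these words, the concept gives the same answer on both paths labeled $w$. (In the open world, unravel a countermodel and add $A$ at the end of the path.) The error is thus at least $\frac12-O(md2^{-d})$.\hfill$\dashv$
\end{example}

\section{Efficient Learning in the Open World}\label{sec:efficient}

We turn from sample size to running time, and adapt the definition of~\cite{FJV25} to the open world.

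\begin{definition}\label{def:efficient}
A DL $\mathcal L$ is \emph{efficiently PAC learnable} under a class of ontologies if there are a polynomial-time, possibly randomized algorithm and a polynomial $m$ with the following property. Let $\Omc$ be an ontology over $\Sigma$ from the class, $C_T$ an $\mathcal L$ concept over $\Sigma$ of size at most $k$, $\mathbb P$ a distribution on $n$-examples, and $\varepsilon,\delta\in(0,1)$. Given $\Sigma$, $\Omc$, and a sample for $\op_\Omc(C_T)$ of at least $m(|\Sigma|,\lVert\Omc\rVert,k,n,\frac1\varepsilon,\frac1\delta)$ examples, the algorithm returns with probability at least $1-\delta$ an $\mathcal L$ concept whose answers under $\Omc$ have error at most $\varepsilon$.
\end{definition}

Here $\lVert\Omc\rVert$ is the length of $\Omc$. As in~\cite{CFJL24}, the definition places no bound on the cost of evaluating the returned concept.

\begin{theorem}\label{thm:efficient}
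In the open world, with shared subconcepts and helper symbols:
\begin{enumerate}
\item \ALC{} is efficiently PAC learnable under every fixed \ALC{} ontology;
\item \ALCu{} is efficiently PAC learnable under the class of all \ALCu{} ontologies, even if concepts are represented as syntax trees;
\item \ALC{} is efficiently PAC learnable under the class of all \ALC{} ontologies if and only if $\PSpace=\ExpTime$.
\end{enumerate}
\end{theorem}

\subsection{The Learning Algorithm}

We need the following bound, which is proved in the appendix.

\begin{lemma}\label{lem:fixed}
For every fixed \ALC{} ontology $\Omc$, deciding $e\in\op_\Omc(C)$ for a given example $e$ and \ALC{} concept $C$ is in \PSpace.
\end{lemma}

\begin{proof}[of Points 1 and 2, and of ``if'' in Point 3]
For $z=(\Sigma,\Omc,P,N,1^j)$, put $(z,y)$ into $L$ iff $y$ is a $(\Sigma_j,j)$-code and bounded fitting under $\Omc$ returns $C^y$ within $j$ rounds. We decide $L$ by enumerating the codes of each round and evaluating them on $P,N$. In Point~1 this takes polynomial space, by Lemma~\ref{lem:fixed}. In Points~2 and~3 it takes exponential time, by Lemma~\ref{lem:basic}. Under the assumption of Point~3, $L$ is then in \PSpace.

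The learner sets $j$ to the length of the sample. It returns the concept $H$ that Proposition~\ref{prop:compress} computes from $\Sigma_j$, $z$, and $j$. This takes polynomial time. If $j$ is at least the size of the target, then bounded fitting returns some $C$ within $j$ rounds, and $\op_\Omc(H)=\op_\Omc(C)$. Hence the learner has the sample bound of Lemma~\ref{lem:occam}.\qed
\end{proof}

This sample bound depends on neither $n$ nor $\Omc$. Without an ontology, we may instead take for $j$ the bound from Lemma~\ref{lem:smallfit}, whose assumption holds whenever a fitting concept exists. We then obtain a fitting algorithm in the sense of~\cite{FJV25}.

\begin{corollary}
In setting~(O), there is a polynomial-time algorithm that, whenever $P,N$ has a fitting concept, returns a concept with the same answers as a fitting concept of minimal size, on all examples over $\Sigma$.
\end{corollary}

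Helper symbols cannot be avoided, even without an ontology. The next statement is proved in the appendix.

\begin{proposition}\label{prop:helpers}
If \ALC{} is efficiently PAC learnable under the empty ontology by an algorithm that only returns concepts over $\Sigma$, then Boolean circuits are PAC learnable in polynomial time.
\end{proposition}

By Kearns and Valiant~\cite{KV94}, such a learner would allow us to invert RSA in probabilistic polynomial time.

\subsection{Ontologies as Part of the Input}

We prove ``only if'' in Point~3. The usual approach is to run the learner and evaluate its hypothesis. This gives nothing here, as evaluation is already \ExpTime-complete. Instead, we construct ontologies $\Omc_y$ under which every hypothesis has a one-sided approximation in \PSpace. The side on which the approximation errs depends on whether $y$ belongs to a given language, and this will allow us to decide that language.

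Let $L\subseteq\{0,1\}^*$ be in \ExpTime, and fix an input length $p$. By Lemma~\ref{lem:gadget}, there is $F=F_0\sqcap\forall u.K$ such that $F\sqcap Y^x$ is satisfiable iff $x\in L$, for all $x\in\{0,1\}^p$. Since $t$ is the only role name in $K$, restricting an interpretation shows:
\begin{itemize}
\item[$(\ast)$] If a set of elements is closed under $t$-successors, satisfies $K$ throughout, and contains an instance of $F_0\sqcap Y^x$, then $x\in L$.
\end{itemize}
Let $\Sigma$ consist of the symbols of $F$, the $Y_j$, fresh concept names $M_1,M_2,\overline Y_1,\dots,\overline Y_p$, and a fresh role name $s$. For $y\in\{0,1\}^p$, let $E_y=\exists s.(M_1\sqcap F_0\sqcap Y^y)$, and let $\Omc_y$ consist of
\[M_1\sqsubseteq (K\sqcap\forall t.M_1)\sqcap E_y,\qquad M_2\sqsubseteq(K\sqcap\forall t.M_2)\sqcup E_y.\]
For $x\in\{0,1\}^p$, the example $e_x$ has one element and no edges. The element satisfies just the $Y_j$ with $x_j=1$ and the $\overline Y_j$ with $x_j=0$. We use two targets,
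\[T_i=\neg\Big(M_i\sqcap F_0\sqcap\mathop{\sqcap}_j\neg(Y_j\sqcap\overline Y_j)\Big),\qquad i=1,2.\]
Under every $\Omc_y$, one of them produces the same labeling of the examples.

\begin{lemma}\label{lem:labels}
Let $x,y\in\{0,1\}^p$.
\begin{enumerate}
\item If $y\in L$, then $e_x\notin\op_{\Omc_y}(T_1)$ iff $x\in L$.
\item If $y\notin L$, then $M_1$ and $E_y$ are empty in all models of $\Omc_y$, and $e_x\notin\op_{\Omc_y}(T_2)$ iff $x\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $\overline Y_j$ do not occur in $\Omc_y$. Hence $e_x\notin\op_{\Omc_y}(T_i)$ iff $M_i\sqcap F_0\sqcap Y^x$ has an instance in a model of $\Omc_y$. For $i=1$ and any $y$, this implies $x\in L$, by~$(\ast)$ applied to $M_1$.

Let $x,y\in L$. Take the disjoint union of models of $F\sqcap Y^x$ and $F\sqcap Y^y$. Let $M_1$ hold everywhere and $M_2$ nowhere, and give every element an $s$-edge to an instance of $F_0\sqcap Y^y$. This is a model of $\Omc_y$, which proves Point~1.

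Let $y\notin L$. By the first paragraph, $M_1\sqcap F_0\sqcap Y^y$ is empty in all models of $\Omc_y$. So $E_y$ is empty, and so is $M_1$. Thus $(\ast)$ applies to $M_2$, and an instance of $M_2\sqcap F_0\sqcap Y^x$ implies $x\in L$. Conversely, a model of $F\sqcap Y^x$ becomes a model of $\Omc_y$ if we let $M_2$ hold everywhere and $M_1$ nowhere.\qed
\end{proof}

We now define the approximation. For an \ALC{} concept $H$ of quantifier depth $d$, let $\Gamma$ consist of $\Sigma$ and the symbols of $H$, and set
\[W=\neg M_1\sqcap\big(M_2\to(K\sqcap\forall t.M_2)\big),\qquad H^\circ=H\sqcup\neg\Box^d_\Gamma W.\]
The concept $H^\circ$ is computable in polynomial time. We evaluate it without an ontology.

\begin{lemma}\label{lem:approx}
Let $x,y\in\{0,1\}^p$.
\begin{enumerate}
\item If $y\in L$ and $e_x\in\op_{\Omc_y}(H)$, then $e_x\in\op(H^\circ)$.
\item If $y\notin L$ and $e_x\notin\op_{\Omc_y}(H)$, then $e_x\notin\op(H^\circ)$.
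\end{enumerate}
\end{lemma}

\begin{proof}
If $y\notin L$, then $W$ holds everywhere in every model of $\Omc_y$, by Lemma~\ref{lem:labels}. This gives Point~2.

For Point~1, let $y\in L$ and $e_x\notin\op(H^\circ)$. By unraveling, there is a tree-shaped interpretation over $\Gamma$ whose root satisfies $\neg H\sqcap\Box^d_\Gamma W$ and the concept names of $e_x$. Add a disjoint model of $\Omc_y$ with an instance $c$ of $M_1\sqcap F_0\sqcap Y^y$, which exists by Lemma~\ref{lem:labels}. Remove every tree node of depth greater than $d$ from $M_1$, and give it an $s$-edge to $c$.

These changes lie too deep to affect $H$ at the root. They do not affect $K\sqcap\forall t.M_2$ anywhere, as this concept mentions neither $s$ nor $M_1$. So the nodes of depth at most $d$ still satisfy $W$, and the deeper nodes satisfy $\neg M_1\sqcap E_y$. In both cases the two inclusions of $\Omc_y$ hold. They also hold in the added model, since no edge leaves it. Thus $e_x\notin\op_{\Omc_y}(H)$.\qed
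\end{proof}

The last step resembles Ko's proof that P-selective sets have small circuits~\cite{Ko83}. We compare two inputs by letting each of them choose the ontology under which the other is classified.

\begin{proof}[of ``only if'' in Point 3]
Assume that there is an efficient learner. Let $U_1=L\cap\{0,1\}^p$ and $U_0=\{0,1\}^p\setminus L$. We may assume that both are non-empty. Let $\mu_0,\mu_1$ be distributions on them.

Draw examples $e_x$ with $x$ distributed as $\frac12(\mu_0+\mu_1)$, and label $e_x$ negative iff $x\in L$. By Lemma~\ref{lem:labels}, this is a sample for $T_1$ or $T_2$ under every $\Omc_y$. Fix a sample size, polynomial in $p$, that suffices for $\varepsilon=\delta=\frac1{48}$ and all $y$. Let $\sigma$ consist of such a sample and the random bits of the learner. Its distribution does not depend on $y$. Let $H_{\sigma,y}$ be the output of the learner on $\sigma$ and $\Omc_y$, and set
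\[\beta_\sigma(y,x)=\begin{cases}1&\text{if }e_x\notin\op(H_{\sigma,y}^\circ),\\0&\text{otherwise.}\end{cases}\]
By Lemma~\ref{lem:basic}, this bit is computable from $\sigma,y,x$ in polynomial space.

For each fixed $y$, the probability over $\sigma$ and a fresh example that $H_{\sigma,y}$ errs under $\Omc_y$ is at most $\varepsilon+\delta=\frac1{24}$. It is therefore at most $\frac1{12}$ if the fresh example comes from $\mu_0$ alone, or from $\mu_1$ alone. Lemma~\ref{lem:approx} gives
\begin{align}
\Pr_{\sigma,\,x\sim\mu_0}[\beta_\sigma(y,x)=1]&\le\tfrac1{12}\quad\text{for all }y\in U_1,\label{eq:one}\\
\Pr_{\sigma,\,x\sim\mu_1}[\beta_\sigma(y,x)=0]&\le\tfrac1{12}\quad\text{for all }y\in U_0.\label{eq:two}
\end{align}
Let $g_{\sigma,y}(x)=1$ if $\beta_\sigma(y,x)\ge\beta_\sigma(x,y)$, and $g_{\sigma,y}(x)=0$ otherwise. Draw $\sigma$, $y\sim\mu_1$, and $x$ independently.
\begin{itemize}
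\item If $x\sim\mu_1$, then $g_{\sigma,y}(x)=1$ with probability at least $\frac12$, by symmetry between $x$ and $y$.
\item If $x\sim\mu_0$, then with probability at least $\frac56$ we have $\beta_\sigma(y,x)=0$ and $\beta_\sigma(x,y)=1$. This follows from~\eqref{eq:one}, and from~\eqref{eq:two} with $x$ and $y$ exchanged. So $g_{\sigma,y}(x)=1$ with probability at most $\frac16$.
\end{itemize}
Hence some $\sigma,y$ satisfy $\mathbb E_{\mu_1}g_{\sigma,y}-\mathbb E_{\mu_0}g_{\sigma,y}\ge\frac13$.

The family of all functions $g_{\sigma,y}$ does not depend on $\mu_0,\mu_1$. By Lemma~\ref{lem:minimax}, a threshold of $O(p)$ of them decides $L$ on $\{0,1\}^p$. Taking the threshold and the pairs $(\sigma,y)$ as advice shows $L\in\PSpace/\poly$. As $L$ was arbitrary, $\ExpTime\subseteq\PSpace/\poly$.

Karp and Lipton~\cite{KL80} showed that this inclusion implies $\ExpTime=\PSpace$. Indeed, with the right advice the entries of the computation table of an exponential-time machine are computable in polynomial space. One can try all advice strings until the table they describe is locally consistent.\qed
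\end{proof}

\section{Conclusion and Future Work}

With shared subconcepts and helper symbols, the queries that bounded fitting learns sample-efficiently are determined by one closure property and one complexity class. They include many recursive queries, although \ALC{} has no recursion. In the open world, concepts can even carry out bounded fitting themselves. This makes \ALC{} efficiently PAC learnable under fixed ontologies, and under arbitrary ones exactly if $\PSpace=\ExpTime$.

Two theoretical questions remain. Deciding whether there is a fitting concept of a given size, written in unary, is in \PSpace{} in setting~(O), and we do not know a matching lower bound. It would also be interesting to find the analogues of Theorem~\ref{thm:main} for fragments of \ALC{} without negation.

Our constructions involve large polynomials and are not meant to be implemented. Example~\ref{ex:sharing} does, however, suggest a practical step: a SAT encoding that searches for DAGs instead of syntax trees can need exponentially fewer examples.

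\appendix

\section{Proofs for Section~\ref{sec:definability}}

\begin{proof}[of Lemma~\ref{lem:gadget}]
Let $L\in\PSpace$. The reduction of Stockmeyer and Meyer~\cite{SM73} computes from $z$ and $1^p$ a quantified Boolean formula
\[\mathsf Q_1v_{p+1}\cdots\mathsf Q_qv_{p+q}\,\psi(v_1,\dots,v_{p+q})\]
that is true for $(v_1,\dots,v_p)=y$ iff $(z,y)\in L$. Take fresh concept names $V_1,\dots,V_{p+q}$ and a fresh role name $t$. Let $B_i=\exists t.\top$ if $\mathsf Q_i=\exists$, and $B_i=\exists t.V_{p+i}\sqcap\exists t.\neg V_{p+i}$ otherwise. Write $\forall t^i$ for $i$ repetitions of $\forall t$. Then $F$ is the conjunction of all $Y_j\leftrightarrow V_j$ with $j\le p$, of $\forall t^q.\psi(V_1,\dots,V_{p+q})$, and of
\[\forall t^{i-1}.\Big(B_i\sqcap\mathop{\sqcap}_{j<p+i}\big((V_j\to\forall t.V_j)\sqcap(\neg V_j\to\forall t.\neg V_j)\big)\Big),\qquad1\le i\le q.\]
If the formula is true for $y$, then the tree of a winning strategy for the existential player satisfies $F\sqcap Y^y$ at its root. Conversely, take an instance of $F\sqcap Y^y$. By downward induction on $i$, the values of $V_1,\dots,V_{p+i}$ at any element reached by $i$ many $t$-steps satisfy $\mathsf Q_{i+1}v_{p+i+1}\cdots\mathsf Q_qv_{p+q}\,\psi$. The case $i=0$ gives $(z,y)\in L$.

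Now let $L\in\ExpTime$. Then $L$ is accepted by an alternating machine in polynomial space~\cite{CKS81}. We may assume that all its branches halt and that every non-halting configuration has a $0$-successor and a $1$-successor. Write configurations as words of a fixed polynomial length between end markers, with the state attached to the scanned symbol. Each inner symbol of the $b$-successor is a function $f_b$ of the three symbols around that position. Take fresh concept names $B$ and $X_{i,\gamma}$, the latter meaning that position $i$ holds $\gamma$. The concept $K$ states that:
\begin{itemize}
\item each position holds exactly one symbol, the outer positions hold the end markers, and no position holds the rejecting state;
\item if some position holds an existential state, then $\exists t.\top$;
\item if some position holds a universal state, then $\exists t.B\sqcap\exists t.\neg B$;
\item $X_{i-1,\alpha}\sqcap X_{i,\beta}\sqcap X_{i+1,\gamma}$ implies
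$\forall t.\big((\neg B\to X_{i,f_0(\alpha,\beta,\gamma)})\sqcap(B\to X_{i,f_1(\alpha,\beta,\gamma)})\big)$.
\end{itemize}
The quantifier-free concept $F_0$ states that the $X_{i,\gamma}$ spell the initial configuration on input $(z,y)$, where $y$ is read off the $Y_j$. An accepting computation tree satisfies $F\sqcap Y^y$ at its root. Conversely, let $K$ hold everywhere. By induction on the remaining running time, every reachable configuration that is spelled by some element is accepting. So an instance of $F_0\sqcap Y^y$ implies $(z,y)\in L$.\qed
\end{proof}

\section{Proofs for Section~\ref{sec:efficient}}

\begin{proof}[of Lemma~\ref{lem:fixed}]
An \emph{$\Omc$-type} is a conjunction that contains either $D$ or $\neg D$ for each subconcept $D$ in $\Omc$. Let $R$ be the disjunction of the $\Omc$-types that have an instance in a model of $\Omc$. This is a fixed concept. Let $d$ be the quantifier depth of $C$ plus one, and let $\Gamma$ consist of $\Sigma$ and the symbols of $C$.

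We claim that $(\Imc,a)\notin\op_\Omc(C)$ iff there is a homomorphism $h$ from $\Imc$ to some interpretation $\Jmc$ with $h(a)\notin C^\Jmc$ and $h(b)\in(\Box^d_\Gamma R)^\Jmc$ for all $b\in\Delta^\Imc$. The latter is an ABox consistency problem without an ontology, and so in \PSpace.

The direction ``only if'' is clear. For ``if'', form an interpretation from the edges of $\Imc$ and, rooted at each $b\in\Delta^\Imc$, the $\Gamma$-unraveling of $\Jmc$ at $h(b)$. In it, $b$ is $\Gamma$-bisimilar to $h(b)$, so all tree nodes of depth at most $d$ satisfy $R$. Replace the subtree rooted at each node of depth $d$ by a tree-shaped model of $\Omc$ whose root has the same $\Omc$-type. By induction on the subconcepts in $\Omc$, all nodes of depth at most $d$ keep their $\Omc$-type. Hence the result is a model of $\Omc$. It contains $\Imc$, and the changes are too far from $a$ to affect $C$.\qed
\end{proof}

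\begin{proof}[of Proposition~\ref{prop:helpers}]
Let $f$ be an unknown circuit with $p$ inputs, and let $\Sigma=\{Y_j,\overline Y_j\mid 1\le j\le p\}$. Consider the target
\[C_T=f(Y_1,\dots,Y_p)\sqcup\bigsqcup_j(Y_j\sqcap\overline Y_j).\]
Let $e_x$ be as in Section~\ref{sec:efficient}, and let $e_{x,j}$ extend $e_x$ by the missing one of $Y_j,\overline Y_j$. All $e_{x,j}$ are positive, and $e_x$ is positive iff $f(x)=1$. We turn a random labeled input $x$ into $e_x$ with probability $\frac12$, and otherwise into $e_{x,j}$ for a uniformly random $j$.

Suppose that the learner returns a concept $H$ over $\Sigma$ of error at most $\varepsilon/(2p)$. Then, with probability at least $1-\varepsilon$ over $x$, it is correct on $e_x$ and on all $e_{x,j}$. Fix such an $x$. As $\Sigma$ has no role names, $H$ is a Boolean circuit. If $f(x)=1$, then $H$ is true under the assignment given by $e_x$. If $f(x)=0$, then $H$ is false under some assignment that extends $e_x$. A proper extension would extend some $e_{x,j}$ and thus satisfy $H$. So $H$ is false under the assignment $e_x$ itself. Hence $H(x,\neg x)$ is a circuit that approximates $f$ with error at most $\varepsilon$.\qed
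\end{proof}

\end{document}
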